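# One Small Rule-Based Seller Can Select the Prices of Slow Q-Learners, from Bertrand to Cartel

Claude

*Autonomous unpublished manuscript*

Online markets mix reinforcement learning algorithms with rule-based repricers, and simulations suggest that the repricers raise prices. This paper proves that one suitably designed repricer can choose the long-run prices. It may have an arbitrarily small market share. It posts two nearly equal prices and uses no data on sales or costs. Its rivals are any number of independent ε-greedy Q-learners with constant learning rates, arbitrary finite memories and arbitrary initial tables.

With probability tending to one, the learners settle permanently at the grid prices nearest to the seller's target. Any target works if a cartel could sustain it by Nash reversion, with slack, along the segment that joins it to the Bertrand prices. A version of the rule that needs no target brings the learners arbitrarily close to the Bertrand prices.

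The result assumes smooth deterministic profits that increase in the small seller's price, and single-peaked expected profits with contracting best replies. The learners must use fine price grids, observe the small seller's current price, and learn slowly under a common exploration rate that decays from one more slowly still.

**Keywords:** Algorithmic pricing, rule-based pricing, Q-learning, tacit collusion, equilibrium selection.

## 1 Introduction

Two kinds of pricing software share online marketplaces. Learning algorithms experiment with prices and adapt to the profits they observe. Rule-based repricers react to rivals' prices in a way fixed in advance.

Wang, Huang, Singh and Srinivasan (2023) study what happens when the two meet. In their simulations, a seller who faces Q-learners earns more with a simple rule than with Q-learning, and market prices rise. Their explanation is that a rule makes the environment more stationary. Their formal analysis covers one learner and one rule, with two prices each. Yet the effect also appears in their simulations with several learners, where each learner's environment keeps changing as the others learn.

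This paper asks how much control one rule-based seller has over a market of learners. Under the assumptions below, it can obtain the outcomes of an explicit cartel, however small it is. For example, add a small seller to the baseline logit market of Wang et al., with two or three learners whose discount factors are at least 1/2. The small seller can select, to any accuracy, any common price from the Bertrand price to the monopoly price. The learners' final policies form a subgame perfect equilibrium given the rule.

The argument has three parts.

First, learners begin by pricing almost at random. Their policies then hardly affect one another, so a tiny incentive is enough to put all of them on policies that depend only on the small seller's price.

Second, the rule creates stationarity for one learner at a time. It holds all learners but one at strict best replies and lets the remaining learner move by one price step. That learner solves a single-agent problem, and its choice reveals the direction of its best reply. The rule can therefore follow the competitive equilibrium as exploration decays, without knowing demand.

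Third, the rule raises the prices that learners associate with its regular price, and leaves unchanged those they associate with its discount. The discount comes to announce a price war. Each increase makes the war more costly, which supports the next increase. In the end the learners supply almost all of the punishment themselves.

The theorem is asymptotic. The learners' price steps must be small relative to the seller's influence, learning must be slow, and exploration must decay more slowly still. Profits are deterministic and satisfy the regularity conditions of Section 3. The rule is also more elaborate than undercutting the lowest price, and nothing is claimed about existing commercial repricers.

Within these limits, the result matters to sellers and to regulators. A rule can earn the largest long-run profit that is feasible for its owner, in which case no learning algorithm does better. A small market share is no evidence that a seller's algorithm is harmless. Conversely, an authority that operates one small listing can secure competitive prices without seeing costs, demand or code.

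Section 2 reviews related work. Section 3 presents the model, and Section 4 verifies its assumptions for linear and logit demand. Section 5 gives the results, and Section 6 concludes. Proofs are in the appendices.

## 2 Relevant Literature

Calvano et al. (2020) showed by simulation that Q-learners with memory, constant learning rates and exponentially decaying exploration reach supracompetitive prices. Theory for learners with memory remains limited. In the prisoner's dilemma, Bertrand et al. (2025) prove cooperation for a shared, optimistically initialized table, and Liu, Xu and Zhao (2026) give conditions for cooperation to have positive long-run frequency. For many firms and prices, Chica, Guo and Lerman (2026) prove lock-in with positive probability. Askenazi-Golan et al. (2024) relate the possible outcomes of learning to the folk theorem. The present paper obtains a prescribed outcome with probability tending to one, from arbitrary tables, with many firms and prices. It does so by adding one seller, and it does not determine what the learners would do alone.

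A second literature studies commitment to pricing rules. Brown and MacKay (2023) show that fast rules raise equilibrium prices. Arunachaleswaran et al. (2025) obtain high prices in a duopoly in which one seller optimizes against a no-regret learner. In these papers, as in Wang et al. (2023), the committed seller has a substantial effect on its rival's profit. Here that effect is arbitrarily small.

A third literature studies steering and regulation. Zhang et al. (2023) steer no-regret learners with individual payments, and Zhang et al. (2025) do so without knowing the utilities. The payments on offer are comparable to the stage payoffs. Our seller has one small instrument that affects all learners together. Proposed remedies for algorithmic collusion include redirecting demand (Johnson, Rhodes and Wildenbeest, 2023) and auditing sellers' data (Hartline, Long and Zhang, 2024). The remedy here needs only a listing that the learners observe.

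Several ingredients come from earlier work. The final equilibrium is a trigger equilibrium in the tradition of Friedman (1971) and Green and Porter (1984). The idea that a small commitment or incentive can be amplified into substantial cooperation in smooth repeated games goes back at least to Chou and Geanakoplos (1988) and Conlon (1996). The path followed as exploration decays is the tracing path of Harsanyi and Selten (1988) with a uniform prior. The separation of noise from contraction in Lemma 3 follows Tsitsiklis (1994). Arslan and Yüksel (2017) obtain stationarity by designing learners that hold their policies fixed for long phases. Here a rival induces standard learners to do so.

## 3 Competition With Pricing Algorithms

### 3.1 The Market

There are $n\ge2$ learners and one rule-based seller, called seller 0. Learner $i$ prices in a compact interval $I_i$ of positive length, and $X=\prod_i I_i$. Seller 0 posts either a regular price $H$ or a discount price $L=H-\Delta$. When the learners post $p$ and seller 0 posts $z$, learner $i$ earns $\pi_i(p,z)$. This function is continuously differentiable. The learner's discount factor is $\delta_i\in(0,1)$. All norms are maximum norms.

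**Assumption 1.** For all $i$ and $p\in X$, $\partial\pi_i(p,H)/\partial z>0$.

This derivative may be arbitrarily small.

Let $R_i^\varepsilon(z,a,x)$ be learner $i$'s expected profit from price $a$ when seller 0 posts $z$ and the other learners act independently as follows. Learner $j$ posts $x_j$ with probability $1-\varepsilon$, and otherwise draws uniformly from $I_j$.

**Assumption 2.** For all $i$, $\varepsilon\in[0,1]$ and $x\in X$, there is $B_i^\varepsilon(x)\in I_i$ such that $\partial_aR_i^\varepsilon(H,a,x)$ is positive for $a<B_i^\varepsilon(x)$ and negative for $a>B_i^\varepsilon(x)$. For some constant $\lambda<1$,
$$|B_i^\varepsilon(x)-B_i^\varepsilon(x')|\le\lambda\|x-x'\|.$$

The best reply is continuous in $(\varepsilon,x)$. It has a unique fixed point $b(\varepsilon)$, which is continuous in $\varepsilon$. The Bertrand price vector is $p^N=b(0)$.

Define the gain from deviating and the gain over competition by
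$$G_i(p)=\max_{a\in I_i}\pi_i(a,p_{-i},H)-\pi_i(p,H),\qquad U_i(p)=\pi_i(p,H)-\pi_i(p^N,H).$$
A target $p^*\in X$ is **sustainable** if, for some $\kappa\in(0,1)$,
$$G_i(p)\le\kappa\,\frac{\delta_i}{1-\delta_i}\,U_i(p)\quad\text{for all } i \text{ and all } p \text{ on the segment from } p^N \text{ to } p^*.\tag{1}$$
With $\kappa=1$, this inequality is the usual incentive constraint of a cartel that punishes by Nash reversion. The vector $p^N$ is always sustainable.

### 3.2 The Algorithms

#### 3.2.1 Q-learning Algorithm

Learner $i$ uses an equally spaced grid $A_i$ of $m_i$ prices that includes the endpoints of $I_i$. Its spacing, or tick, is $h_i$. Let $h=\max_ih_i$, which will be small.

The learner's state $s_t$ consists of seller 0's current price $z_t$ and all sellers' prices in the previous $M_i\ge0$ periods. In period $t$ it draws a price uniformly from $A_i$ with probability $\varepsilon_t=e^{-\omega t}$. Otherwise it posts a greedy price, that is, a maximizer of $Q_i(s_t,\cdot)$, with ties broken in a fixed order. Draws are independent across learners. Writing $a_t$ for the learners' prices, learner $i$ then updates one entry:
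$$Q_i(s_t,a_{i,t})\leftarrow(1-\alpha_i)Q_i(s_t,a_{i,t})+\alpha_i\Big[\pi_i(a_t,z_t)+\delta_i\max_aQ_i(s_{t+1},a)\Big].\tag{2}$$

This is the algorithm of Calvano et al. and Wang et al., with $z_t$ included in the state. In Wang et al. the rule's current price is a deterministic function of the state. Our rule randomizes, so we assume that its price is posted before the learners move.

#### 3.2.2 Rule-Based Algorithm

For each learner $i$ and each $z\in\{H,L\}$, the rule stores a **reference** $g_i^z\in A_i$ and a **credit** $w_i^z(a)\in[0,1]$ for each $a\in A_i$. After observing $(z_t,a_t)=(z,a)$, it posts $H$ in the next period with probability
$$\zeta+(1-2\zeta)\Big[\frac\rho n\sum_iw_i^z(a_i)+(1-\rho)\,\mathbf 1\{z=H\}\prod_iw_i^H(a_i)\Big].\tag{3}$$
Here $\rho\in(0,1)$ is a parameter, and $\zeta=h$ until the last stage.

Credits are **plain** when each reference has credit 1 and all other prices have credit 0. With plain credits and $\zeta=0$, the rule works as follows. With probability $\rho$, it checks one random rival and posts $H$ if that rival is at its reference. Otherwise it posts $H$ only if it was already at $H$ and every rival is at its reference.

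Time is divided into blocks of $T$ periods. In a given block, let $f_i(a)$ be the share of the $H$-periods in which learner $i$ posted $a$. Set it to zero if there are no such periods.

A **move** of learner $j$ offers it one or both grid neighbors of its reference. The move applies either to $z=H$ alone or to both values of $z$. The other learners' credits remain plain. A move lasts four blocks:

1. The credits of the offered neighbors rise linearly from 0 to 1.
2. Credits stay fixed. At the end of the block, the new reference is chosen from the old reference and the offered neighbors.
3. The credits of the candidates not chosen fall linearly to 0.
4. Credits are plain.

The complete rule has four stages. Ties are broken in a fixed order.

**Stage 0 (observe).** All credits equal 1. Wait for the first block in which $\max_af_i(a)\ge(1+h)/m_i$ for every $i$. Set $g_i^H=g_i^L$ to a maximizer of $f_i$, and run two blocks with plain credits.

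**Stage 1 (follow).** Run rounds in which each learner gets one move. Each move applies to both values of $z$ and offers all neighbors. The new reference is the candidate with the largest $f_j$ in the move's second block. Stop after the first round whose last block has $f_1(g_1^H)\ge1-h$.

**Stage 2 (lead).** Keep $g^L$ fixed. Walk $g^H$ to a grid vector nearest to $p^*$, one tick of one learner at a time, staying within $h$ of the straight segment. Each step is a move that applies to $z=H$, offers one neighbor, and makes that neighbor the new reference.

**Stage 3 (hold).** Set $\zeta=0$ and keep plain credits forever.

The **competitive rule** omits Stage 2. Both rules use only posted prices, the grids and their own parameters. The competitive rule needs no target.

### 3.3 Competition

We fix the market, the grids, the memories and a bound on the initial tables. We then take the **slow-learning limit**
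$$\alpha_iT\to\infty,\qquad\omega T\to0,\qquad\alpha_i\log(1/\omega)\to0\qquad\text{for all } i.\tag{4}$$
One example is $\alpha_i=\alpha\to0$, $T=\lceil\alpha^{-2}\rceil$ and $\omega=\alpha^3$. A block is long enough for learning but short relative to the decay of exploration. The last condition says that exploration does not last exponentially long in $1/\alpha_i$.

## 4 Market Environments: Linear and Logit Demand

Let $\pi_i=(p_i-mc_i)D_i$, where every price in $I_i$ exceeds the marginal cost $mc_i$. Linear demand is
$$D_i=\bar a_i-p_i+\sum_{j\ne i}c_{ij}p_j+c_{i0}z,\qquad c_{ij}\ge0,\quad\sum_{j\ne i}c_{ij}<2,\quad c_{i0}>0,$$
where the sums run over learners. Logit demand is
$$D_i=\frac{e^{(\bar a_i-p_i)/\mu}}{e^{(\bar a_i-p_i)/\mu}+Y_i},$$
where $Y_i$ is the sum of the corresponding terms for the other learners, seller 0 and the outside good. Seller 0 may have any quality, so its share may be arbitrarily small.

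**Proposition 1.**

1. *Linear demand satisfies Assumptions 1 and 2 for every $n$.*
2. *Logit demand satisfies them if, for each $i$ and at $z=H$, either $D_i\le2/3$ on $X$ or $\max_XY_i\le12\min_XY_i$.*
3. *In such a logit market, every $p^*$ with $U_i(p^*)>0$ for all $i$ is sustainable when all discount factors are close enough to one.*
4. *Suppose in addition that the learners have the same quality and cost, and that each $I_i$ runs from the unconstrained Bertrand price to the joint monopoly price. Then a common price $p^*$ is sustainable whenever $G_i(p^*)<\frac{\delta_i}{1-\delta_i}U_i(p^*)$ for all $i$.*

The proof is in Appendix A. The baseline of Wang et al. has qualities 2, costs 1, outside quality 0 and $\mu=0.25$. Add a seller 0 of very low quality and use the intervals in part 4. The ratio in part 2 is about 3.9 with two learners and 8.6 with three. The monopoly price is sustainable for discount factors above about 0.39 and 0.49, respectively.

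## 5 Theoretical Analysis

Throughout this section Assumptions 1 and 2 hold and $p^*$ is sustainable. For the competitive rule, take $p^*=p^N$.

Constants in $O(\cdot)$ may depend on the market, the discount factors, the target, $\rho$ and $\Delta$, but not on the grids. The symbol $o(1)$ refers to the limit (4) with the grids fixed. It is uniform over dates and initial conditions.

### 5.1 Incentives

A configuration $(\varepsilon,x^H,x^L)\in[0,1]\times X\times X$ lists an exploration rate and two vectors of references. For a configuration, let $\theta=(1-\rho)(1-\varepsilon)^{n-1}$ and
$$W_i=\frac{R_i^\varepsilon(H,x_i^H,x^H)-R_i^\varepsilon(L,x_i^L,x^L)}{1-\delta_i\theta},\qquad S_i^z=\delta_iW_i\Big(\frac\rho n+\theta\,\mathbf 1\{z=H\}\Big).\tag{5}$$
On a fine grid, $W_i$ approximates the value of being at $H$ rather than $L$. The term $S_i^z$ approximates the future loss from leaving the reference. The **margin** of the configuration is
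$$\min_{i,z}\Big\{S_i^z-\max_{a\in I_i}\big[R_i^\varepsilon(z,a,x^z)-R_i^\varepsilon(z,x_i^z,x^z)\big]\Big\}.$$
The rule is meant to travel along the curve
$$\Gamma=\{(\varepsilon,b(\varepsilon),b(\varepsilon)):0\le\varepsilon\le1\}\ \cup\ \{(0,p,p^N):p\text{ on the segment from }p^N\text{ to }p^*\}.$$

**Lemma 1.** *For every sufficiently small $\rho>0$, and then every sufficiently small $\Delta>0$, there are $\gamma,d>0$ such that every configuration within distance $d$ of $\Gamma$ has margin at least $2\gamma$.*

The proofs of all lemmas are in Appendix B.

Next fix $\varepsilon$, $\zeta$, the references and the credits. Suppose each other learner posts its reference with probability $1-\varepsilon$ and otherwise draws uniformly from its grid. Let $r_i(z,a)$ be learner $i$'s expected profit from price $a$, and let $P_i(z,a)$ be the probability that $H$ comes next. Its **benchmark** $q_i$ is the unique solution of
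$$q_i(z,a)=r_i(z,a)+\delta_i\big[P_i(z,a)v_i(H)+(1-P_i(z,a))v_i(L)\big],\qquad v_i(z)=\max_aq_i(z,a).\tag{6}$$

Call the setting **good** if three conditions hold:

- $(\varepsilon,g^H,g^L)$ is within $d$ of $\Gamma$, and $\zeta\in\{0,h\}$.
- Every reference has credit 1.
- Every price more than two ticks from its reference has credit 0.

**Lemma 2.** *For small $h$, in every good setting:*

1. *$q_i(z,g_i^z)-q_i(z,a)\ge\gamma$ whenever $w_i^z(a)=0$.*
2. *$q_i(z,g_i^z)-q_i(z,a)\ge\gamma(1-w_i^z(a))-O(h)$ for all $a$.*
3. *$q_i(z,a)-q_i(z,a')=r_i(z,a)-r_i(z,a')$ whenever $w_i^z(a)=w_i^z(a')$.*

Part 1 holds a learner in place. Part 2 keeps a moving learner at prices with nearly full credit. Part 3 makes its choice reveal its one-period preference.

### 5.2 Learning Dynamics

The benchmark ignores price histories, while the Q-tables do not. For a function $q$ on $\{H,L\}\times A_i$, define learner $i$'s **error** and **residual** by
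$$e_t(q)=\max_{s,a}|Q_{i,t}(s,a)-q(z(s),a)|,$$
$$\beta_t(q)=\max_a\Big|E_t^a\big[\pi_i(a_t,z_t)+\delta_i\max_{a'}q(z_{t+1},a')\big]-q(z_t,a)\Big|.$$
Here $z(s)$ is seller 0's current price in state $s$. The operator $E_t^a$ averages over the other learners' prices and over $z_{t+1}$, given the history and $a_{i,t}=a$, with $q$ held fixed. Unless stated otherwise, $q$ is the current benchmark. Its residual is zero whenever all other learners' greedy prices are their references.

Let $\bar t=\lceil3\omega^{-1}\log(1/\omega)\rceil$. Call a period **active** if $\zeta=h$ and $\varepsilon_t\ge h/2$. For small $\omega$, all active periods precede $\bar t/2$.

**Lemma 3.** *There is an event $\mathcal E$, of probability tending to one, on which the following holds for every learner $i$ and all $t_1\le t_2\le\bar t$. Let $q_t$ be uniformly bounded, with $\|q_{t+1}-q_t\|=O(1/T)$ and $\beta_t(q_t)\le\beta$ for $t_1\le t<t_2$.*

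1. *If $q_t$ is constant, or if all these periods are active, then*
$$e_{t_2}(q_{t_2})\le\max\{e_{t_1}(q_{t_1}),\ \beta/(1-\delta_i)\}+o(1).$$
2. *If all these periods are active and $t_2-t_1\ge T$, then $e_{t_2}(q_{t_2})\le\beta/(1-\delta_i)+o(1)$.*

*Moreover, on $\mathcal E$ every active block satisfies*
$$f_i(a)=\varepsilon/m_i+(1-\varepsilon)\varphi_i(a)+o(1),\tag{7}$$
*where $\varepsilon$ is the exploration rate at the start of the block and $\varphi_i(a)$ is the share of its $H$-periods in which $a$ was the greedy price.*

The next lemma shows that the rule can make the environment exactly stationary for the learner who is moving, apart from the slow drift of $\varepsilon$ and the credits.

**Lemma 4.** *Let $h$ be small. On $\mathcal E$, during active periods with good settings:*

1. *If a block with plain credits begins with all errors at most $\gamma/4$, then all greedy prices equal the references throughout the block. All errors are $o(1)$ at its end.*
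2. *If a move of learner $j$ begins with all errors $o(1)$, then the other learners' greedy prices equal their references throughout the move. The error of $j$ remains $o(1)$, and all errors are $o(1)$ at the end.*

Moving one learner at a time matters because the rule's reward is shared. A learner who loses credit harms the others, and that harm could disturb their choices. Here the mover loses only $O(h)$ of credit, while the others are protected by the margin $\gamma$.

### 5.3 Market Outcomes

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $p^*$ be sustainable, and let $\eta>0$. Take $\rho$ sufficiently small, then $\Delta$ sufficiently small, and then any grids with $h$ sufficiently small. In the limit (4), the following hold with probability tending to one, uniformly over initial states and over initial tables obeying the fixed bound.*

1. *The rule reaches Stage 3. From then on, the unique greedy price of learner $i$ in every state $s$ is $g_i^{z(s)}$. The vector $g^H$ is a grid vector nearest to $p^*$, and $\|g^L-p^N\|\le\eta$.*
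2. *From some date on, the learners post $g^H$ and seller 0 posts $H$ in every period.*
3. *Given the Stage 3 rule, the greedy policies form a subgame perfect equilibrium among the learners.*

*Under the competitive rule, the same conclusions hold with $g^H=g^L$ within $\eta$ of $p^N$.*

The proof is in Appendix B.5. It also shows that Stage 3 begins after about $\omega^{-1}\log(1/h)$ periods, so the rule finishes its work while the learners are still exploring.

The theorem gives a case in which no pricing technology can outperform a rule.

**Corollary 1.** *Suppose that the vector $\bar p$ of highest prices in $X$ is sustainable, that seller 0's profit $\pi_0$ is nondecreasing in the learners' prices, and that $H$ maximizes $\pi_0(\bar p,\cdot)$. Take $p^*=\bar p$ in Theorem 1. With probability tending to one, seller 0 eventually earns $\max_{p\in X,\,z}\pi_0(p,z)$ in every period.*

This follows because $\bar p$ is a grid vector.

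The cartel constraint in (1) is also necessary for an equilibrium outcome. The next result shows this when the grids begin at the Bertrand prices, as they do in Wang et al.

**Proposition 2.** *Suppose that $p^N$ is the vector of lowest prices in $X$, and that each $\pi_i$ is nondecreasing in all other sellers' prices. Let seller 0 use any strategy with prices in $[L,H]$. If the constant path $(p,H)$ is the outcome of a Nash equilibrium among the learners, then*
$$G_i(p)\le\frac{\delta_i}{1-\delta_i}\Big[U_i(p)+\pi_i(p^N,H)-\pi_i(p^N,L)\Big]+O(h).$$

*Proof.* Learner $i$ can post its best grid reply once and $p_i^N$ thereafter. This earns at least $\pi_i(p,H)+G_i(p)-O(h)+\frac{\delta_i}{1-\delta_i}\pi_i(p^N,L)$, which cannot exceed $\pi_i(p,H)/(1-\delta_i)$. ∎

The correction terms vanish with $\Delta$ and $h$. In the symmetric logit markets of Proposition 1, the rule therefore attains every common price at which the cartel constraint holds strictly. No algorithm with a vanishing price range can make an equilibrium of a price that violates the constraint.

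## 6 Discussion and Conclusion

Wang et al. proposed that rules raise prices by giving learners a stable environment. This paper shows that a rule can supply that stability to any number of learners, one at a time, and use it to select the equilibrium. The seller's size determines how fine the grids must be. Which targets can be reached is governed by the learners' own cartel constraints.

For competition policy, the final outcome is hard to diagnose. No learner's greedy policy responds to another learner's price. The organizing seller is small and, in the long run, never changes its price. Yet a deviation would cause a price war with probability at least $1-\rho$. With Stage 2 removed, the same rule secures competition.

Several limits remain. The rule must be present from the start of exploration, and the learners must condition on its price. It uses no demand data, but the admissible values of $\rho$, $\Delta$, $h$ and $T$ depend on the market and on the speed of learning. The theorem gives no guarantee for a ten-point grid with learning rate 0.15. Demand shocks, staggered entry of learners and function approximation are left open.

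## A Proof of Proposition 1

Assumption 1 holds in both models, because markups are positive and demand strictly increases in $z$ with positive derivative.

**Part 1.** Expected profit is a strictly concave quadratic in the learner's own price. The best reply is the projection onto $I_i$ of an affine function whose slopes are $(1-\varepsilon)c_{ij}/2$. These sum to at most $\sum_{j\ne i}c_{ij}/2<1$.

**Part 2.** Measure prices and profits in units of $\mu$. Fix $i$, $\varepsilon$ and $x$. Let $u$ be the learner's markup, $D$ its random share, $y=1-D$, and $F(u)=uE[D]$. Then $F'=E[D(1-uy)]$.

Write $\hat E[\,\cdot\,]=E[D\,\cdot\,]/E[D]$ and $\phi=1+u-2uy$. At a zero of $F'$ we have $\bar y:=\hat E[y]=1/u$. Differentiation gives
$$\frac{-F''}{E[D]}=\bar y+\hat E[y\phi],\qquad\frac1{E[D]}\sum_{j\ne i}\Big|\frac{\partial F'}{\partial x_j}\Big|\le\hat E[y|\phi|].$$
The second relation uses $\partial D/\partial p_j=DD_j$ and $\sum_{j\ne i}D_j\le y$. The negative part of $\phi$ is $u(2y-1-\bar y)^+$. Hence $-F''>\sum_{j\ne i}|\partial F'/\partial x_j|$ provided that
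$$2\hat E\big[y(2y-1-\bar y)^+\big]<\bar y^2.\tag{A.1}$$

At this $u$, let $[y_-,y_+]$ be the range of $y$ over the rivals' prices, and put $c=2y_+-1$. We claim that $c<3y_-$. If shares are at most $2/3$, then $c<1\le3y_-$. If $Y_i$ varies by a factor of at most 12, then $y_-\ge y_+/(12-11y_+)$. The claim then follows from $22y_+^2-32y_++12>0$, which holds because the discriminant is negative.

If $c\le\bar y$, the left side of (A.1) is zero. Otherwise, the function in the expectation is convex and vanishes at $y_-$. Bounding it by its chord gives
$$2\hat E\big[y(2y-1-\bar y)^+\big]\le\frac{2y_+(c-\bar y)(\bar y-y_-)}{y_+-y_-}\le\bar y^2\,\frac{y_+(c-y_-)^2}{2cy_-(y_+-y_-)}\le\bar y^2\,\frac{c-y_-}{2y_-}<\bar y^2.$$
The second step maximizes $(c/\bar y-1)(1-y_-/\bar y)$ over $\bar y$. The third uses $c\le y_+$. This proves (A.1).

Thus $F''<0$ at every zero of $F'$, which gives the sign pattern in Assumption 2. The set of $(\varepsilon,x,u)$ with $F'=0$ is compact. On it, $\sum_j|\partial F'/\partial x_j|\le\lambda|F''|$ for some $\lambda<1$. The implicit function theorem bounds the slope of the best reply by $\lambda$ wherever it is interior. The best reply is continuous and otherwise equals an endpoint, so it is $\lambda$-Lipschitz along every segment in $X$.

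**Part 3.** Let $p_\tau=p^N+\tau(p^*-p^N)$. Logit profit is log-concave in the price vector, so
$$\pi_i(p_\tau,H)\ge\pi_i(p^N,H)^{1-\tau}\pi_i(p^*,H)^\tau.$$
Hence $U_i(p_\tau)\ge c'\tau$ for some $c'>0$. The function $G_i$ is Lipschitz and vanishes at $p^N$, so $G_i(p_\tau)\le C\tau$. Condition (1) follows for $\delta_i$ near one.

**Part 4.** At a common markup $u$, write $Y_i=Y_0+(n-1)Ke^{-u}$, with constants $Y_0,K>0$. Put $\tau=-\log Y_i$ and $\vartheta=Y_0/Y_i$. Both increase with $u$. Each learner's share is $D=(1-\vartheta)/(n-\vartheta)$. The quantity $k=u(1-D)$ equals 1 at the Bertrand price and increases with $u$.

The unconstrained best reply has markup $1+V$ and profit $V$, where $Ve^V=Ke^{\tau-1}$. It increases with $u$, and it is at most $u$ because $k\ge1$. It therefore lies in $I_i$. Since $dV/d\tau=V/(1+V)$ is increasing, $V$ is convex in $\tau$.

The common profit $\pi=uD$ satisfies
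$$\frac{d\pi}{d\tau}=\frac{1-\vartheta k}{n-\vartheta}.$$
This decreases in $k$. It also decreases in $\vartheta$, because $nk>1$. So $\pi$ is concave in $\tau$.

It follows that $G_i-\kappa\frac{\delta_i}{1-\delta_i}U_i$ is convex in $\tau$. It is zero at $p^N$, and for $\kappa$ close to one it is nonpositive at $p^*$. It is therefore nonpositive between them. ∎

## B Theoretical Analysis Details

### B.1 Proof of Lemma 1

Choose $\rho$ so small that
$$\frac{1-\rho}{1-\delta_i(1-\rho)}\ge\frac\kappa{1-\delta_i}\quad\text{for all } i.$$
By Assumption 1 and compactness, there is $k>0$ such that $\pi_i(p,H)-\pi_i(p,L)\ge k\Delta$ for all $i$, all $p$ and all small $\Delta$.

We first show that the gain from deviating from $b(\varepsilon)$ when $z=L$ is $o(\Delta)$ as $\Delta\to0$, uniformly in $\varepsilon$. Let $a_\Delta$ maximize $R_i^\varepsilon(L,\cdot,b(\varepsilon))$. At $z=H$ the maximizer is unique, so compactness gives $a_\Delta\to b_i(\varepsilon)$ uniformly. Write $J(a)=\partial_zR_i^\varepsilon(H,a,b(\varepsilon))$. Since $b_i(\varepsilon)$ is optimal at $H$, the gain is at most
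$$\Delta\,|J(a_\Delta)-J(b_i(\varepsilon))|+o(\Delta)=o(\Delta).$$

On the first part of $\Gamma$ we have $W_i\ge k\Delta$, so $S_i^z\ge\delta_i\rho k\Delta/n$. The deviation gain is zero at $H$ and $o(\Delta)$ at $L$.

On the second part, (1) implies $U_i(p)\ge0$, and
$$W_i\ge\frac{U_i(p)+k\Delta}{1-\delta_i(1-\rho)}\ge k\Delta.$$
Thus $S_i^L\ge\delta_i\rho k\Delta/n$, against a deviation gain of $o(\Delta)$. By the choice of $\rho$ and by (1),
$$S_i^H\ge\delta_i\rho k\Delta/n+G_i(p).$$

For small $\Delta$, the margin is therefore positive on the compact set $\Gamma$. It is continuous in the configuration, which gives $\gamma$ and $d$. ∎

### B.2 Proof of Lemma 2

The uniform distributions on $A_j$ and $I_j$ can be coupled to differ by at most $h$. Hence $r_i(z,a)=R_i^\varepsilon(z,a,g^z)+O(h)$.

Each rival has at most five prices with positive credit, and $1/m_j=O(h)$. Its expected credit is therefore $1-\varepsilon+O(h)$. By (3),
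$$P_i(z,g_i^z)-P_i(z,a)=(1-w_i^z(a))\big[\rho/n+\theta\,\mathbf 1\{z=H\}+O(h)\big],$$
$$P_i(H,g_i^H)-P_i(L,g_i^L)=\theta+O(h).$$

Let $\tilde v$ and $\tilde q$ be the value and action-value functions of the policy that always posts the reference. Subtracting its two value equations gives $\tilde v(H)-\tilde v(L)=W_i+O(h)$. Therefore
$$\tilde q(z,g_i^z)-\tilde q(z,a)=r_i(z,g_i^z)-r_i(z,a)+(1-w_i^z(a))S_i^z+O(h).$$

If $w_i^z(a)=0$, this is at least $2\gamma-O(h)$ by Lemma 1. Otherwise $|a-g_i^z|\le2h$. Since $S_i^z\ge2\gamma$, the expression is then at least $2\gamma(1-w_i^z(a))-O(h)$.

In particular, $\tilde q$ solves (6) up to $O(h)$. The Bellman operator is a $\delta_i$-contraction, so $q_i=\tilde q+O(h)$. Parts 1 and 2 follow. Part 3 holds because $P_i(z,a)$ depends on $a$ only through its credit. ∎

The same contraction shows that $q_i$ is Lipschitz in $(r_i,P_i)$. We will use two consequences. First, the decay of $\varepsilon$ and the linear changes in credits move each benchmark by $O(1/T)$ per period. Second, switching learner $j$'s reference between adjacent prices of credit 1 leaves $q_j$ unchanged and changes every other benchmark by $O(h)$.

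### B.3 Proof of Lemma 3

Fix a learner and drop its index. By (2), its table stays uniformly bounded. We use Azuma's inequality: a sum of martingale differences bounded by constants $c_k$ exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2\sum_kc_k^2))$. Note that (4) implies $\alpha\log\bar t\to0$.

The event $\mathcal E$ is the intersection, over learners, of three events.

*Noise.* Let $\xi_t$ be the bracketed target in (2) minus its expectation given the history and $a_{i,t}$. Define $N_0=0$. Whenever an entry of $Q$ is updated, update the same entry of $N$ by $N\leftarrow(1-\alpha)N+\alpha\xi_t$.

After its $k$th update, an entry of $N$ is a sum of bounded martingale differences, indexed by its update times, with weights $\alpha(1-\alpha)^{k-l}$. The squared weights sum to at most $\alpha$. Put $\nu=(\alpha\log\bar t)^{1/4}\to0$. The entry exceeds $\nu$ in absolute value with probability at most $2e^{-c\nu^2/\alpha}=o(1/\bar t)$, for some $c>0$. A union bound over entries and over $k\le\bar t$ shows that $\|N_t\|\le\nu$ for all $t\le\bar t$, with probability tending to one.

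*Visits.* Put $\Lambda=\lceil(\alpha T)^{1/3}\rceil$ and $\ell=\lceil\Lambda/\alpha\rceil$. Then $\Lambda\to\infty$, $\Lambda\ell/T\to0$ and $\ell/\log\bar t\to\infty$.

Consider the process in which $\zeta$ is never set to zero. It agrees with the true process in all active periods. While $\varepsilon_t\ge h/2$, each value of $z_{t+1}$ has conditional probability at least $h$, and each price of learner $j$ has conditional probability at least $h/(2m_j)$. So in any $M+2$ consecutive such periods, a given entry is updated with conditional probability bounded away from zero.

By Azuma's inequality and a union bound, with probability tending to one, every window of $\ell$ active periods updates every entry at least $c'\ell$ times. The constant $c'>0$ may depend on the grids and the memory.

*Frequencies.* Since $T/\log\bar t\to\infty$, the same argument gives two further facts with probability tending to one. Every active block has at least $hT/2$ periods at $H$. In every such block, the number of periods with $z_t=H$ and $a_{i,t}=a$ is within $o(T)$ of
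$$\sum_t\mathbf 1\{z_t=H\}\Pr(a_{i,t}=a\mid\text{history}).$$
The rate $\varepsilon_t$ changes by $o(1)$ within a block, so (7) follows.

The rest of the proof is pathwise on $\mathcal E$. First let $q$ be constant. Define
$$\tilde Q_t=Q_t-N_t,\qquad K=\frac{\beta+\delta\nu}{1-\delta},\qquad x_t=\big(\|\tilde Q_t-q\|-K\big)^+.$$
An update moves an entry of $\tilde Q$ a fraction $\alpha$ of the way to the conditional expectation of its target. That expectation differs from the corresponding entry of $q$ by at most
$$\beta+\delta\big(\|\tilde Q_t-q\|+\nu\big)\le K+\delta x_t.$$
So $x_t$ never increases. This proves part 1 for constant $q$.

Over a window of $\ell$ active periods starting at $t$, every entry is updated at least $c'\ell$ times. Therefore
$$x_{t+\ell}\le\big(\delta+(1-\alpha)^{c'\ell}\big)x_t\le\tfrac{1+\delta}2\,x_t$$
once $\Lambda$ is large. After $\Lambda$ windows, the error is at most $\beta/(1-\delta)+o(1)$.

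Now let $q_t$ vary. Replace it by $q_{t_2}$ on the last $\min\{\Lambda\ell,\,t_2-t_1\}$ periods. This changes errors and residuals by $O(\Lambda\ell/T)=o(1)$. If $t_2-t_1\ge\Lambda\ell$, apply the preceding paragraph. Otherwise apply the monotonicity of $x_t$. This proves parts 1 and 2. ∎

### B.4 Proof of Lemma 4

By Lemma 2(1), a learner with plain credits and error below $\gamma/2$ has its reference as its unique greedy price in every state.

**Part 1.** While all errors are below $\gamma/2$, all residuals are zero. Lemma 3(1) then bounds the next period's errors by $\gamma/4+o(1)$. By induction, residuals are zero throughout the block. Lemma 3(2) gives errors $o(1)$ at its end.

**Part 2.** Suppose that the errors of all learners other than $j$ have been below $\gamma/2$ from the start of the move through period $t$. Their greedy prices have then been their references. So the residual of $j$ has been zero, and its error is $o(1)$ through period $t+1$.

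Any greedy price $a$ of $j$ in these periods satisfies $q_j(z,a)\ge q_j(z,g_j^z)-o(1)$. By Lemma 2(1), it has positive credit and so lies within two ticks of the reference. By Lemma 2(2), its credit is $1-O(h)$.

Replacing $j$'s reference by such a price changes the other learners' expected profits by $O(h)$. It also changes the probability (3) by $O(h)$. Their residuals have therefore been $O(h)$.

Apply Lemma 3(1) before and after the single switch of reference, at which their benchmarks jump by $O(h)$. Their errors in period $t+1$ are $O(h)$, which is below $\gamma/4$ for small $h$. This completes the induction. Part 1 then applies to the fourth block. ∎

The final bound comes from Lemma 3(2) and does not depend on the errors at the start of the move. Errors therefore do not accumulate across moves.

### B.5 Proof of Theorem 1

Choose $\rho$ and $\Delta$ as in Lemma 1. Shrink $d$ so that $d\le\eta$ and $d\le\min_i|I_i|/4$. Put $\chi=(1-\lambda)d/4$. Take $h\le\chi/3$, and small enough for the estimates below. We work on $\mathcal E$.

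#### B.5.1 Stage 0: Finding the Initial References

Consider the periods with $1-\varepsilon_t\le3h$. While all credits equal 1, compare $Q_i$ with the solution of (6) for these credits and $\varepsilon=1$. That solution is $r_i(z,a)$ plus a function of $z$. Its residual is $O(h)$ whatever the greedy prices are, because each rival acts greedily with probability at most $3h$.

By Lemma 3(2), the error is $O(h)$ from the second block on. Every greedy price in an $H$-state then maximizes $R_i^1(H,\cdot,x)$ up to $O(h)$. This function does not depend on $x$, and its unique maximizer is $b_i(1)$. For small $h$, all such greedy prices lie within $d/4$ of $b_i(1)$. They occupy at most half of the grid.

Equation (7) now gives three facts about the stopping test.

- Passing it requires $1-\varepsilon\ge h/m_i-o(1)$. It therefore fails in the first block, and $1-\varepsilon$ is bounded away from zero once it is passed.
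- It is passed in any block with $2h\le1-\varepsilon\le3h$. Some price has $\varphi_i(a)\ge2/m_i$, and hence $f_i(a)\ge(1+2h)/m_i-o(1)$.
- A price that is never greedy in the block's $H$-periods has $f_i(a)\le1/m_i+o(1)$, so it is not selected.

Thus the references are chosen when $1-\varepsilon\le2h+o(1)$, and they lie within $d/4$ of $b(1)$. For small $h$, they lie within $d/2$ of $b(\varepsilon)$ whenever $1-\varepsilon\le3h$. The setting in the two plain blocks is therefore good.

In the first plain block, the benchmark's residuals are again $O(h)$ regardless of the greedy prices. So errors are $O(h)$ at its end. Lemma 4(1) applies to the second block, and Stage 1 begins with errors $o(1)$.

#### B.5.2 Stage 1: Following the Competitive Path

Write $g=g^H=g^L$. We show by induction that, as long as periods are active, each round begins with errors $o(1)$ and
$$\|g-b(\varepsilon)\|\le d/2.\tag{B.1}$$

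Fix a round. Let $\varepsilon$ be its initial exploration rate, and put $b=b(\varepsilon)$. During the round, the exploration rate changes by $o(1)$ and each reference moves by at most one tick. So the setting stays good, and Lemma 4(2) applies to each move.

Consider the move of learner $j$, and let $B=B_j^\varepsilon(g)$ for the references then in force. By Assumption 2,
$$|B-b_j|\le\lambda(d/2+h)\le d/2-2\chi+h.\tag{B.2}$$

If $|g_j-B|<\chi$, the new reference is within $d/2-\chi+2h\le d/2-h$ of $b_j$, whichever candidate is chosen.

Suppose instead that $|g_j-B|\ge\chi$. By compactness, there is $c>0$, independent of the grids, such that
$$|\partial_aR_j^{\varepsilon'}(H,a,x)|\ge2c\quad\text{whenever}\quad|a-B_j^{\varepsilon'}(x)|\ge\chi/2.$$
By uniform continuity, replacing exploration on the intervals with exploration on the grids changes this derivative by less than $c$ when $h$ is small. So the neighbor toward $B$ has a higher value of $r_j(H,\cdot)$ than each other candidate, by at least $ch_j-o(1)$.

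In the second block all candidates have credit 1, and $j$'s error is $o(1)$. By Lemma 2(1) and 2(3), that neighbor is greedy in every $H$-state throughout the block. Since $1-\varepsilon$ is bounded away from zero, (7) shows that it is selected. The reference moves one tick toward $B$ without passing it. By (B.1) and (B.2), it ends within $d/2-h_j$ of $b_j$.

The round thus ends with $\|g-b\|\le d/2-\min_jh_j$. The equilibrium $b(\varepsilon_t)$ has moved by only $o(1)$, so (B.1) holds for the next round.

In the last block of each round, (7) gives $f_1(g_1)=1-\varepsilon(1-1/m_1)+o(1)$. Stage 1 therefore ends at
$$\varepsilon=\frac h{1-1/m_1}+o(1).$$
In particular, all of its periods are active. For small $h$ we then have $\|b(\varepsilon)-p^N\|\le d/4$, so $\|g-p^N\|\le3d/4$.

#### B.5.3 Stage 2: Moving to the Target

The required walk exists. Travel along the segment, and advance a coordinate whenever it reaches its next grid point, taking simultaneous arrivals in any order.

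The number of moves is at most $\sum_im_i$. So $\varepsilon$ changes by $o(1)$ and stays in $[h/2,2h]$. The vector $g^L$ is within $3d/4$ of $p^N$. The vector $g^H$ stays within $3d/4+h\le d$ of the segment from $p^N$ to $p^*$.

All settings are therefore good and all periods are active. By Lemma 4(2), Stage 2 ends at the intended grid vector with errors $o(1)$. For the competitive rule, this step is omitted.

#### B.5.4 Stage 3: Permanent Lock-in

Let $q_i^\infty$ be the benchmark for the final references, with plain credits and $\varepsilon=\zeta=0$. This setting is good. From now on, measure errors against $q_i^\infty$.

The errors begin at $O(h)$. While they are all below $\gamma/2$, every greedy price is a reference, and the residuals are $O(\varepsilon_t)=O(h)$. Induction with Lemma 3(1), for constant $q$, keeps the errors at $O(h)<\gamma/2$ through period $\bar t$.

The probability that anyone explores after period $\bar t/2$ is at most $n\omega^{3/2}/(1-e^{-\omega})$, which tends to zero. When all learners post their references, $H$ is absorbing, and $L$ is followed by $H$ with probability $\rho$. So, outside a further event of vanishing probability, $z_{\bar t}=H$ and no one explores again.

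From then on, as long as errors are below $\gamma/2$, the learners post $g^H$ and seller 0 stays at $H$. Each update has target $\pi_i(g^H,H)+\delta_i\max_aQ_i(s',a)$, where $z(s')=H$. By (6),
$$q_i^\infty(H,g_i^H)=\pi_i(g^H,H)+\delta_i\max_aq_i^\infty(H,a).$$
The target is therefore within $\delta_i$ times the current error of the corresponding benchmark entry. Errors never increase again. This proves parts 1 and 2.

Finally, suppose the other learners post their references and seller 0 follows the Stage 3 rule. After any history, learner $i$ faces the discounted two-state decision problem whose optimal action values are $q_i^\infty$. By Lemma 2(1), its reference is the unique optimal action in each state. Posting it is therefore optimal among all history-dependent strategies. This proves part 3. ∎
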